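# Order-based Structure Learning without a Global Trace Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chang, Cai and Zhou proved that their order-based empirical Bayes posterior selects the true directed acyclic graph (DAG) of a Gaussian model if every incorrect ordering inflates the total residual variance by a fixed factor and every ordering admits a sparse representation. We improve this theorem in two ways. First, we replace the gap condition, which fails for well-conditioned models as the dimension $p$ grows, by a weaker, dimension-free margin condition. For a well-conditioned model with margin $\mu$ and minimum edge weight $b$, a reweighted posterior is consistent with $n\asymp \log p/(\mu b)^2$ observations, and this rate is minimax optimal. The original posterior is consistent under one further combinatorial condition, without which it can need $n\gtrsim p$. Second, under the gap condition itself, we remove the sparsity requirement on incorrect orderings, allow heavy-tailed errors, and show that the critical relative gap is $(d\log p/n)^{1/2}$, where $d$ is the in-degree bound.

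## 1 Introduction

We study the recovery of a DAG from $n$ independent observations of a linear structural equation model on $p$ variables. Each ordering of the variables defines a sequence of regressions, and the sum of their residual variances is called its trace. When the error variances are equal, the DAG is identifiable (Peters and Bühlmann, 2014) and the correct orderings are those of smallest trace (Loh and Bühlmann, 2014). The minimum-trace property can also serve as an identifiability condition by itself, with no restriction on the error variances (Aragam et al., 2019).

Chang et al. (2024) built an empirical Bayes posterior on orderings that targets the minimum-trace DAG. Their main theorem states that the posterior probability of the true DAG tends to one. It requires Gaussian errors, sparse regressions under all $p!$ orderings, and a constant relative gap between the traces of correct and incorrect orderings. Their sub-Gaussian extension places further conditions on the spectrum and on the graphs selected under incorrect orderings.

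The gap is the most serious restriction. Reversing one edge can change only two terms of the trace, so a relative gap $\xi$ forces the condition number to be at least $p\xi$. Loh and Bühlmann (2014) noticed this difficulty, and their own bound needs $n\gtrsim p^2\log p$ when the absolute gap is of constant order. Gap conditions also appear in van de Geer and Bühlmann (2013) and Aragam et al. (2019). Chang and Kim (2025) proved that weakly increasing error variances imply the minimum-trace property, but their consistency corollaries still assume the gap. Chaudhuri et al. (2025) obtained posterior consistency for non-Gaussian errors with equal variances and fixed $p$.

Finite-sample bounds that avoid the gap are known for algorithms that repeatedly remove a source or a sink (Ghoshal and Honorio, 2018; Chen et al., 2019; Gao et al., 2022; Daskalakis et al., 2025). These algorithms need the source or sink to have an extreme conditional variance. A minimum-trace DAG need not have that property.

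Our first result compares the excess trace of an ordering with the amount by which it changes the residuals, instead of with the whole trace. This adapts the margin conditions of statistical learning theory (Mammen and Tsybakov, 1999; Bartlett and Mendelson, 2006). Every model with a unique minimum-trace DAG has a positive margin. We bound the margin explicitly for two families with unequal variances, prove strong selection consistency in terms of it, and give a matching minimax lower bound.

A second obstacle appears once the gap is removed. Order-based priors favor graphs with many consistent orderings (Friedman and Koller, 2003; Ellis and Wong, 2008; Kuipers and Moffa, 2017). We show that this known bias can raise the required sample size from $\log^3p$ to order $p$, and we remove it with a weight computable in linear time.

Finally, we sharpen the theorem of Chang et al. (2024) under its own gap condition. With a constant gap, uniformly integrable squared errors suffice, and only the true DAG needs to be sparse. With bounded fourth moments, any gap much larger than $(d\log p/n)^{1/2}$ suffices, and this order cannot be improved. All our results concern the posterior distribution. We make no claim about the mixing of samplers.

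## 2 Selection consistency of order-based posteriors

### 2.1 Notation and terminology

Let $p\ge3$ and $1\le d\le p-1$. For a DAG $G$ on $[p]=\{1,\dots,p\}$, write $|G|$ for its number of edges, $\mathrm{Pa}_j(G)$ for the parents of $j$, and $\mathcal L(G)$ for the set of orderings consistent with $G$. Let $\mathcal G(d)$ be the set of DAGs of in-degree at most $d$, and $\mathcal G^\sigma(d)$ the subset consistent with the ordering $\sigma$. The nodes preceding $j$ in $\sigma$ form the set $P_j^\sigma$.

The rows of the $n\times p$ data matrix $X$ are independent copies of a vector $\mathsf X$ satisfying
$$\mathsf X_j=\sum_{i\in \mathrm{Pa}_j(G^*)}B^*_{ij}\mathsf X_i+\mathsf e_j,\qquad j\in[p].$$
The errors are independent and centered, with variances $\omega_j>0$, and $z_j=\mathsf e_j/\sqrt{\omega_j}$. We assume that $G^*\in\mathcal G(d)$ and that $|B^*_{ij}|\ge b>0$ on its edges. Put $[\sigma^*]=\mathcal L(G^*)$ and $\Sigma^*=\mathrm{Cov}(\mathsf X)$. All these quantities may depend on $n$.

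On the linear span of $\mathsf X_1,\dots,\mathsf X_p$ we use the inner product $\langle f,g\rangle=E(fg)$ and its norm $\|\cdot\|$. The $n$ observations of $f$ form the vector $\mathbf f$, whose Euclidean norm is $|\mathbf f|$. Let $\Pi_S$ project onto the span of $\mathsf X_S$, and let $\Phi_S$ project onto the column space of $X_S$. A superscript $\perp$ denotes the complementary projection. Define
$$\mathsf e_j^S=\Pi_S^\perp\mathsf X_j,\qquad v_j(S)=\|\mathsf e_j^S\|^2,\qquad \mathrm{RSS}_j(S)=|\Phi_S^\perp X_j|^2 .$$
For $S=P_j^\sigma$ we write the first two as $\mathsf e_j^\sigma$ and $\omega_j^\sigma$. Finally, let
$$T_\sigma=\sum_j\omega_j^\sigma,\qquad T^*=\sum_j\omega_j,\qquad D_\sigma=\sum_j\|\mathsf e_j^\sigma-\mathsf e_j\|^2 .$$

### 2.2 Model specification

The working model of Chang et al. (2024) is Gaussian with a common error variance. Integrating out its parameters gives the score
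$$\phi(G)=-\lambda|G|-N\log R(G),\qquad R(G)=\sum_j \mathrm{RSS}_j(\mathrm{Pa}_j(G)),$$
where $\lambda=c_0\log p+\frac12\log(1+\alpha/\gamma)$ and $N=(\alpha np+\kappa)/2$. Here $\alpha\in(0,1)$ is fixed, $\gamma>0$, and $c_0,\kappa\ge0$. Given a rule that selects $\hat G_\sigma\in\mathcal G^\sigma(d)$ for each ordering, their posterior is
$$\pi_n(G,\sigma)\propto e^{\phi(G)}\,\mathbb 1\{G=\hat G_\sigma\}.$$
The maximum a posteriori (MAP) rule takes $\hat G_\sigma$ to maximize $\phi$ over $\mathcal G^\sigma(d)$.

We also consider a reweighted prior. Generate an ordering of $G$ by repeatedly deleting a uniformly chosen source. The probability of obtaining $\sigma\in\mathcal L(G)$ is $q(\sigma\mid G)=\prod_{t=1}^p s_t^{-1}$, where $s_t$ is the number of sources just before $\sigma(t)$ is deleted. Multiplying the prior by this factor gives
$$\tilde\pi_n(G,\sigma)\propto e^{\phi(G)}\,q(\sigma\mid G)\,\mathbb 1\{G=\hat G_\sigma\}.$$

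*Remark 1.* The quantity $1/q$ is the estimator of Knuth (1975) applied to $|\mathcal L(G)|$. We use only that $q(\cdot\mid G)$ sums to one, so no orderings need to be counted. Evaluating $q$ takes $O(p+|G|)$ operations.

### 2.3 Strong model selection consistency

The first two assumptions below are those of Chang et al. (2024), who take $\xi$ to be constant. The third is our replacement for the first.

**Assumption A** (Gap $\xi\in(0,1]$). $T_\sigma\ge(1+\xi)T^*$ for all $\sigma\notin[\sigma^*]$.

**Assumption B** (Selection under correct orderings). With probability tending to one, $\hat G_\sigma=G^*$ for all $\sigma\in[\sigma^*]$.

**Assumption M** (Margin $\mu\in(0,1]$). $T_\sigma-T^*\ge\mu D_\sigma$ for all $\sigma$.

We have $D_\sigma=0$ exactly when $\sigma\in[\sigma^*]$. Hence a positive margin exists if and only if every incorrect ordering has trace larger than $T^*$.

Whenever the spectrum is used, we suppose that the eigenvalues of $\Sigma^*$ lie in $[\underline\nu,\overline\nu]$ and write $\rho=\overline\nu/\underline\nu$.

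**Proposition 1.**

1. A model with gap $\xi$ has margin $\xi/(4+2\xi)$.
2. If $G^*$ has at least one edge, any gap satisfies $\xi\le\rho/p$.
3. A union of independent models with margin $\mu$ has margin $\mu$.

*Proof.* See Section A.2.

Thus Assumption M is weaker than Assumption A, and it need not deteriorate as $p$ grows. It can also be checked from the structural parameters.

**Proposition 2.**

1. If $\omega_j\ge(1+\delta)\omega_i$ for every edge $i\to j$ of $G^*$, with $\delta>0$, the model has margin $\delta/(4+2\delta)$. This holds for every graph and all edge weights.
2. Let $h\ge1$ be the length of the longest directed path in $G^*$, and let $\theta=\log(1+b^2/\rho)$. If $\max_j\omega_j/\min_j\omega_j\le1+\theta/(8h)$, the model has margin $\theta/(130h^2)$.

*Proof.* See Section A.3.

*Remark 2.* Part 1 is a quantitative counterpart of the identifiability theorem of Chang and Kim (2025), and its proof builds on their comparison of log-variances over terminal sets of nodes. In part 2 the variances may decrease along edges.

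Let $a_i$ be the number of ancestors of $i$ in $G^*$ and $a_j'$ the number of descendants of $j$, counting the node itself in both cases. Define
$$\Lambda=\max_{\{i\to j\}\in G^*}\log\binom{a_i+a_j'}{a_i},$$
with $\Lambda=0$ for the empty graph. Our first main result is the following.

**Theorem 1** (Consistency under a margin). Suppose that Assumption M holds and that $Ee^{tz_j}\le e^{K^2t^2/2}$ for all $t$ and $j$. There is a constant $C_0$, depending only on $K$ and $\alpha$, with the following property. Assume

- (C1) $n\ge C_0\,\rho\,\mu^{-2}d\log p$;
- (C2) $\kappa\le np$ and $\lambda\ge C_0\,\rho\,\mu^{-1}\log p$;
- (C3) $n\mu b^2\ge C_0\,\rho\,\lambda$.

Then, with probability at least $1-p^{-1}$, the MAP rule selects $G^*$ for every $\sigma\in[\sigma^*]$, and
$$\tilde\pi_n(G^*)\ge1-2p^2e^{-\lambda/2}\ge1-p^{-1}.$$
If also $n\mu b^2\ge C_0\,\rho\,(\lambda+\Lambda)$, the same bound holds for the original posterior $\pi_n$.

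*Proof.* See Section A.4.

**Corollary 1.** Suppose that the errors are as in Theorem 1, Assumption M holds, $b\le1$ and $\kappa\le np$. Take $d=\min\{p-1,\lfloor\rho/b^2\rfloor\}$ and $\lambda=b\sqrt{n\log p}$, neither of which involves $\mu$. Then the conclusion for $\tilde\pi_n$ holds whenever
$$n\ge C_0^2\rho^2\,\frac{\log p}{\mu^2b^2}.$$

*Proof.* Since $\underline\nu b^2|\mathrm{Pa}_j(G^*)|\le\|\mathsf X_j-\mathsf e_j\|^2\le\overline\nu$, we have $G^*\in\mathcal G(d)$. Conditions (C1)–(C3) follow by substitution. ∎

*Remark 3.* For bounded $\rho$ and $1/\mu$, Theorem 1 permits a constant $c_0$ and $b^2\asymp\log p/n$. Proposition 1 of Chang et al. (2024) needs $c_0\gtrsim d$ and $b^2\gtrsim d\log p/n$ even when a correct ordering is given. When the error variances are exactly equal and the graph is deep, the source-removal bounds cited in Section 1 can be better than those obtained through Proposition 2.

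Our second main result keeps the gap condition and the original posterior. It needs no eigenvalue condition and no sparsity under incorrect orderings.

**Theorem 2** (Consistency under a gap). Suppose that Assumption A holds, $d\log p=o(n\xi^2)$ and $\lambda|G^*|=o(np\xi)$. Assume one of the following:

- (a) the moments $Ez_j^4$ are uniformly bounded;
- (b) $\xi$ is constant and the variables $z_j^2$ are uniformly integrable over $j$ and $n$.

Then $\pi_n(G^*)\to1$ in probability for every selection rule satisfying Assumption B. For the MAP rule, $\pi_n([\sigma^*])\to1$ in probability even without Assumption B.

*Proof.* See Section A.5.

*Remark 4.* For fixed hyperparameters the condition on $\lambda$ follows from the condition on $d$. The original proof uses a bound of the same kind. Theorem 2 therefore contains Theorem 1 of Chang et al. (2024) and its sub-Gaussian extension. Case (b) covers any fixed error distribution with finite variance. For Gaussian penalized least squares, Aragam et al. (2019) already allow a shrinking gap, with the Markov blanket size in place of $d$.

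## 3 Sharpness of the conditions

### 3.1 Lower bounds on the sample size

The following bounds apply even to the easier task of finding one correct ordering.

**Theorem 3.** There are universal constants $c,p_0>0$ such that the following statements hold.

1. Let $p\ge p_0$, $0<\mu,b\le c$ and $n\le c\log p/(\mu b)^2$. Every estimator $\hat\sigma$ has $P(\hat\sigma\notin[\sigma^*])\ge1/2$ under some Gaussian model with margin $\mu$, edge weights of modulus at least $b$, in-degree at most $2$ and spectrum in $[1/6,16]$.
2. Let $p\ge p_0$, $0<\xi\le1/2$ and $n\le c\log p/\xi^2$. Every estimator has $P(\hat\sigma\notin[\sigma^*])\ge1/2$ under some Gaussian model with gap $\xi$ and in-degree at most $2$.
3. Suppose that $d\to\infty$, $d\le p^{1/5}$, $d\log p=o(n)$, $\lambda=O(d\log p)$, and $p$ is divisible by $3$. There are Gaussian models with in-degree at most $3$ and gap $\xi=\frac18(d\log p/n)^{1/2}$ for which $\pi_n([\sigma^*])\to0$ in probability under the MAP rule.

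*Proof.* See Section A.6.

By part 1 and Corollary 1, the minimax sample size for well-conditioned minimum-trace models is of order $\log p/(\mu b)^2$. Part 2 shows that the rate in Theorem 2 is minimax optimal for bounded $d$. Part 3 shows that the factor $d$ is necessary for this posterior. We do not claim that it is necessary for every estimator.

*Remark 5.* The proof of part 1 uses two kinds of three-node block. In one, the sink has the smallest marginal variance. In the other, the source has the largest variance given the remaining nodes. The source-removal and sink-removal rules mentioned in Section 1 therefore fail on this class even when $\Sigma^*$ is known.

### 3.2 The cost of the prior on orderings

The condition on $\Lambda$ in Theorem 1 cannot be dropped for $\pi_n$. Take two complete binary trees with $p/2$ nodes each. Direct the first toward its root $u$ and the second away from its root $v$, and add the edge $u\to v$. Give every edge weight $1/4$. Use Gaussian errors with $\omega_j=2^{\ell_j/h}$, where $\ell_j$ is the length of the longest path ending at $j$ and $h=\max_j\ell_j$.

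**Proposition 3.** For this model, use the MAP rule with $d=2$ and $\kappa\le np$, and let $n,p\to\infty$. There is a constant $C$ such that $\tilde\pi_n(G^*)\to1$ in probability for a suitable $\lambda$ whenever $n\ge C\log^3p$. In contrast, $\pi_n(G^*)\to0$ in probability for every choice of $\lambda$ whenever $n\le p/50$.

*Proof.* See Section A.7.

# Supplementary material

## A Proofs

We repeatedly use two consequences of the eigenvalue bounds. Every $v_j(S)$ with $j\notin S$ lies in $[\underline\nu,\overline\nu]$. Also, for $f=\sum_{i\notin S}\beta_i\mathsf X_i$,
$$\underline\nu|\beta|^2\le\|\Pi_S^\perp f\|^2\le\|f\|^2\le\overline\nu|\beta|^2. \tag{1}$$

### A.1 High-probability events

Assume the conditions of Theorem 1. Every linear combination $f$ of the variables is sub-Gaussian with parameter $K\|f\|$. We need two standard bounds, in which $C$ depends only on $K$.

- **(F1)** If $V$ is an $m$-dimensional space of such combinations and $m+t\le n$, then with probability at least $1-2e^{-t}$,
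$$|n^{-1}\mathbf f^{\mathsf T}\mathbf g-\langle f,g\rangle|\le C\sqrt{(m+t)/n}\,\|f\|\|g\|\quad\text{for all }f,g\in V$$
(Vershynin, 2018, Theorem 4.6.1).
- **(F2)** For a fixed orthogonal projection $Q$ of rank at most $m$, we have $|Q\mathbf z_j|^2\le C(m+t)$ with probability at least $1-e^{-t}$ (Hsu et al., 2012).

Fix $j$ and put $S^*=\mathrm{Pa}_j(G^*)$. Let $S\ne S^*$ satisfy $j\notin S$ and $|S|\le d$. Set $I=S\cap S^*$ and $k=|S\triangle S^*|\le2d$. Define three nested spaces:

- $W$ is the span of $\mathsf X_j$ and $\mathsf X_{S\cup S^*}$;
- $V$ is the orthogonal complement of $\mathsf X_I$ in $W$, so $\dim V=k+1$ and $\mathsf e_j\in V$;
- $V'$ is the orthogonal complement of $\mathsf e_j$ in $V$.

Put $\epsilon_k=C_1\sqrt{k\log p/n}$ and $\epsilon=\epsilon_{2d}$. Let $\mathcal E$ be the event that, for all such pairs $(j,S)$,
$$|n^{-1}\mathbf f^{\mathsf T}\mathbf g-\langle f,g\rangle|\le\epsilon\|f\|\|g\|\qquad(f,g\in W), \tag{2}$$
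$$|n^{-1}\mathbf f^{\mathsf T}\mathbf g-\langle f,g\rangle|\le\epsilon_k\|f\|\|g\|\qquad(f,g\in V), \tag{3}$$
$$|\mathbf e_j^{\mathsf T}\Phi_I\mathbf f|\le\epsilon_k\sqrt{n\omega_j}\,|\Phi_I\mathbf f|\qquad(f\in V'). \tag{4}$$

**Lemma 1.** For a suitable $C_1=C_1(K)$, we have $P(\mathcal E)\ge1-p^{-1}$.

*Proof.* Apply (F1) to $W$ with $t=10d\log p$ and to $V$ with $t=5k\log p$. The elements of $V'$ and the variables $\mathsf X_I$ are combinations of errors other than $\mathsf e_j$. The space $\{\Phi_I\mathbf f:f\in V'\}$ is therefore independent of $\mathbf e_j$, and its dimension is at most $k$. Applying (F2) conditionally with $t=5k\log p$ gives (4).

At most $p^{k+1}$ pairs have a given $k$. The failure probability is thus at most $\sum_{k\ge1}5p^{1-4k}\le p^{-1}$. ∎

For large $C_0$, condition (C1) gives $\sqrt\rho\,\epsilon\le\mu/40$. On $\mathcal E$, inequality (2) then implies
$$np\underline\nu/2\le R(G)\le2np\overline\nu\qquad(G\in\mathcal G(d)), \tag{5}$$
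$$|\Phi_I\mathbf f|^2\le2n\epsilon^2\|f\|^2\qquad(f\in V). \tag{6}$$
To verify (6), write $\Phi_I\mathbf f=\mathbf g$ with $g$ in the span of $\mathsf X_I$. Then $n\|g\|^2/2\le|\mathbf g|^2=\mathbf f^{\mathsf T}\mathbf g\le n\epsilon\|f\|\|g\|$.

### A.2 Proof of Proposition 1

For $\sigma\notin[\sigma^*]$, we have $D_\sigma\le2(T_\sigma+T^*)\le(2+4/\xi)(T_\sigma-T^*)$. This proves part 1.

For part 2, choose an edge $i\to j$ and an ordering in $[\sigma^*]$ that together minimize the distance between the endpoints. The endpoints are adjacent. Otherwise the node just before $j$ would not be a parent of $j$, and exchanging it with $j$ would shorten the distance.

Now exchange $i$ and $j$. The resulting ordering is incorrect, and only the residual variance of $j$ can increase. Hence $\xi T^*\le\overline\nu$, while $T^*\ge p\underline\nu$.

Part 3 holds because $T_\sigma-T^*$ and $D_\sigma$ are both additive over independent components. ∎

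### A.3 Proof of Proposition 2

Fix $\sigma$. Let $A_j$ be the set of non-descendants of $j$ in $P_j^\sigma$, and put
$$v_j=v_j(A_j),\qquad x_j=\omega_j^\sigma/\omega_j,\qquad L_j=\log(v_j/\omega_j^\sigma)\ge0,\qquad J=\sum_j\omega_jL_j.$$

**Lemma 2.** $D_\sigma\le2(T_\sigma-T^*)+4J$.

*Proof.* Let $r=\mathsf e_j^{A_j}$. The difference $r-\mathsf e_j$ is a combination of non-descendants of $j$, so $\langle r,\mathsf e_j\rangle=\omega_j$. The difference $r-\mathsf e_j^\sigma$ is a combination of predecessors of $j$, so $\langle r,\mathsf e_j^\sigma\rangle=\omega_j^\sigma$.

Decompose both residuals along $r$ and apply Cauchy–Schwarz to the orthogonal parts. Followed by the inequality of arithmetic and geometric means, this gives
$$\langle\mathsf e_j,\mathsf e_j^\sigma\rangle\ge\frac{\omega_j\omega_j^\sigma}{v_j}-\sqrt{\omega_j\Big(1-\frac{\omega_j^\sigma}{v_j}\Big)\cdot\omega_j^\sigma\Big(1-\frac{\omega_j}{v_j}\Big)}\ge\frac{2\omega_j\omega_j^\sigma}{v_j}-\frac{\omega_j+\omega_j^\sigma}{2}.$$
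Consequently,
$$\|\mathsf e_j^\sigma-\mathsf e_j\|^2\le2(\omega_j^\sigma-\omega_j)+4\omega_j(1-\omega_j^\sigma/v_j).$$
Use $1-y\le-\log y$ and sum over $j$. ∎

**Lemma 3.** We have $\sum_j\log x_j=0$. If positive numbers $w_j$ satisfy $w_j\ge w_i+\delta\omega_i$ on every edge $i\to j$, with $\delta>0$, then $\sum_jw_j\log x_j\ge\delta J$.

*Proof.* Let $A$ be a set of nodes closed under taking parents. Computing the determinant of $\mathrm{Cov}(\mathsf X_A)$ in two orders gives $\prod_{j\in A}\omega_j=\prod_{j\in A}v_j(P_j^\sigma\cap A)$. Taking $A=[p]$ proves the first claim. For general $A$ it follows that
$$\sum_{j\notin A}\log x_j=\sum_{j\in A}\log\frac{v_j(P_j^\sigma\cap A)}{\omega_j^\sigma},$$
and every term on the right is nonnegative.

Take $A=\{j:w_j\le t\}$. If $w_j\le t<w_j+\delta\omega_j$, then $A$ contains $j$ but none of its proper descendants, so the $j$th term is at least $L_j$. Integrating over $t>0$ proves the second claim. ∎

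For part 1, take $w_j=\omega_j$. Then $T_\sigma-T^*=\sum_j\omega_j(x_j-1)\ge\sum_j\omega_j\log x_j\ge\delta J$, and Lemma 2 gives the result.

For part 2, rescale so that $1\le\omega_j\le1+\eta$, where $\eta=\theta/(8h)$. Since $b^2\le\rho$, we have $\theta<1$. Let $\ell_j$ be the length of the longest path ending at $j$, and put $w_j=1+\eta+\eta\ell_j/h$. Then $0\le w_j-\omega_j\le2\eta$, and Lemma 3 applies with $\delta=\eta/(2h)$.

Let $M$ be the set of nodes $j$ with a parent outside $P_j^\sigma$. We have $v_j\ge\omega_j$ for all $j$, and (1) gives $v_j\ge\omega_j+\underline\nu b^2$ for $j\in M$. Therefore
$$J\ge\sum_jL_j=\sum_j\log(v_j/\omega_j)\ge\theta|M|.$$

With $y=\log x_j$,
$$\omega_j(x_j-1)-w_j\log x_j=\omega_j(e^y-1-y)-(w_j-\omega_j)y.$$
This is nonnegative when $y\le0$, which holds for all $j\notin M$. When $y>0$, it is at least $y^2/2-2\eta y\ge-2\eta^2$. Hence
$$T_\sigma-T^*\ge\delta J-2\eta^2|M|\ge\frac{\theta J}{32h^2}.$$
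Lemma 2 now gives $D_\sigma\le130h^2\theta^{-1}(T_\sigma-T^*)$. ∎

### A.4 Proof of Theorem 1

We use the notation of Section A.1 and put $u=\mathsf e_j^S-\mathsf e_j$.

**Lemma 4.** $\|u\|^2\ge\underline\nu b^2|S^*\setminus S|$ and $\langle u,\mathsf e_j\rangle\le\frac12\sqrt\rho\,\|u\|^2$.

*Proof.* Let $f=\sum_{i\in S^*\setminus S}B^*_{ij}\mathsf X_i$. Then $u=\Pi_S^\perp f-\Pi_S\mathsf e_j$, and the two terms are orthogonal. The first claim follows from (1). Since $f\perp\mathsf e_j$, another use of (1) gives
$$\langle u,\mathsf e_j\rangle=-\langle f,\Pi_S\mathsf e_j\rangle-\|\Pi_S\mathsf e_j\|^2\le\sqrt\rho\,\|\Pi_S^\perp f\|\,\|\Pi_S\mathsf e_j\|\le\tfrac12\sqrt\rho\,\|u\|^2.\qquad∎$$

The next lemma is the main step. Its error term depends on the number $k$ of changed parents rather than on $d$, and $S$ may contain descendants of $j$.

**Lemma 5.** On $\mathcal E$, with $C_2=32C_1^2$,
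$$\mathrm{RSS}_j(S)-\mathrm{RSS}_j(S^*)\ge n\{v_j(S)-\omega_j\}-\frac{\mu n}{4}\|u\|^2-\frac{C_2\,\omega_jk\log p}{\mu}.$$

*Proof.* We can write $\mathrm{RSS}_j(S)=|\Phi_I^\perp\mathbf f|^2$, where $f=\mathsf e_j^S+g$ and $g$ is a data-dependent element of the span of $\mathsf X_S$. Since $\Phi_I^\perp X_I=0$, we may take $g\perp\mathsf X_I$. Put $w=u+g=f-\mathsf e_j\in V$ and $r^2=\|u\|^2+\|g\|^2$. Then $\|w\|^2\le2r^2$ and $\|f\|^2=v_j(S)+\|g\|^2$.

Because $\mathrm{RSS}_j(S^*)\le|\Phi_I^\perp\mathbf e_j|^2$, the left side of the lemma is at least
$$\big(|\mathbf w|^2+2\mathbf e_j^{\mathsf T}\mathbf w\big)-|\Phi_I\mathbf w|^2-2\mathbf e_j^{\mathsf T}\Phi_I\mathbf w.$$
By (3), the expression in parentheses is at least
$$n\{v_j(S)-\omega_j+\|g\|^2\}-2n\epsilon r^2-3n\epsilon_k\sqrt{\omega_j}\,r.$$
By (6), $|\Phi_I\mathbf w|^2\le4n\epsilon^2r^2$.

For the last term, write $w=a\mathsf e_j+w'$ with $w'\in V'$. Since $g\perp\mathsf e_j^S$, we have $\langle g,\mathsf e_j\rangle=-\langle g,u\rangle$. Lemma 4 therefore gives
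$$a\omega_j=\langle u,\mathsf e_j\rangle-\langle g,u\rangle\le\sqrt\rho\,r^2.$$
Using (4), (6) and $\|w'\|\le\|w\|$, we obtain
$$2\mathbf e_j^{\mathsf T}\Phi_I\mathbf w=2a|\Phi_I\mathbf e_j|^2+2\mathbf e_j^{\mathsf T}\Phi_I\mathbf w'\le4n\sqrt\rho\,\epsilon^2r^2+4n\epsilon\epsilon_k\sqrt{\omega_j}\,r.$$

Since $\sqrt\rho\,\epsilon\le\mu/40$, the error terms add up to at most
$$\frac{\mu n r^2}{8}+4n\epsilon_k\sqrt{\omega_j}\,r\le\frac{\mu nr^2}{4}+\frac{32n\omega_j\epsilon_k^2}{\mu}.$$
The term $n\|g\|^2$ absorbs $\mu n\|g\|^2/4$, which finishes the proof. ∎

**Lemma 6.** If $G$ omits $m$ edges of $G^*$, then $|\mathcal L(G)|\le e^{\Lambda m}|\mathcal L(G^*)|$.

*Proof.* We have $\mathcal L(G)\subseteq\mathcal L(G\cap G^*)$. It thus suffices to show that adding an edge $i\to j$ of $G^*$ to a subgraph $H\subseteq G^*$ divides the number of orderings by at most $e^\Lambda$.

Let $A$ consist of $i$ and its ancestors in $G^*$, and let $A'$ consist of $j$ and its descendants. These sets are disjoint. Given an ordering of $H$, refill the positions occupied by $A\cup A'$ with $A$ first and $A'$ second, keeping the order within each set. Nodes of $A$ move only earlier, and nodes of $A'$ move only later.

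An edge of $H$ that ends in $A$ or starts in $A'$ lies inside that set, so it is still respected. For any other edge, the tail does not move later and the head does not move earlier. The new ordering is therefore consistent with $H\cup\{i\to j\}$. Each image has at most $\binom{a_i+a_j'}{a_i}$ preimages. ∎

*Proof of Theorem 1.* Work on $\mathcal E$. Let $G\in\mathcal G(d)$ have parent sets $S_j$, with $m_-$ true edges missing and $m_+$ false edges present. Choose $\sigma\in\mathcal L(G)$. By Pythagoras, $v_j(S_j)=\omega_j^\sigma+\|\mathsf e_j^{S_j}-\mathsf e_j^\sigma\|^2$. Assumption M and $\mu\le1$ then give
$$\sum_j\{v_j(S_j)-\omega_j\}\ge\mu\sum_j\big(\|\mathsf e_j^\sigma-\mathsf e_j\|^2+\|\mathsf e_j^{S_j}-\mathsf e_j^\sigma\|^2\big)\ge\frac\mu2\sum_j\|\mathsf e_j^{S_j}-\mathsf e_j\|^2.$$
Sum Lemma 5 over the nodes whose parent sets have changed, and apply Lemma 4:
$$R(G)-R(G^*)\ge\frac{\mu n\underline\nu b^2}{4}\,m_--\frac{C_2\overline\nu\log p}{\mu}(m_-+m_+).$$

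We have $\alpha np/2\le N\le np$. By (5) and the mean value theorem, $N\log\{R(G)/R(G^*)\}$ equals $R(G)-R(G^*)$ times a number in $[\alpha/(4\overline\nu),\,2/\underline\nu]$. Hence
$$N\log\frac{R(G)}{R(G^*)}\ge\frac{\alpha\mu nb^2}{16\rho}\,m_--\frac{2C_2\rho\log p}{\mu}(m_-+m_+).$$

Let $\Lambda'=\Lambda$ if the additional condition of the theorem holds, and $\Lambda'=0$ otherwise. For large $C_0$, the first coefficient above is at least $2\lambda+\Lambda'$ and the second is at most $\lambda/2$. Adding the edge penalty gives
$$\phi(G)-\phi(G^*)\le-\frac\lambda2(m_-+m_+)-\Lambda'm_-. \tag{7}$$
Thus $G^*$ is the unique maximizer of $\phi$ on $\mathcal G(d)$, and the MAP rule selects it under every correct ordering.

The unnormalized mass of $G$ under $\tilde\pi_n$ is $e^{\phi(G)}\sum_{\sigma:\hat G_\sigma=G}q(\sigma\mid G)$. This is at most $e^{\phi(G)}$, with equality at $G^*$. At most $p^{2k}$ graphs have $m_-+m_+=k$, and we may assume $\lambda\ge8\log p$. Therefore
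$$1-\tilde\pi_n(G^*)\le\sum_{k\ge1}(p^2e^{-\lambda/2})^k\le2p^2e^{-\lambda/2}\le p^{-1}.$$

Under $\pi_n$, the unnormalized mass of $G$ is at most $|\mathcal L(G)|e^{\phi(G)}$, again with equality at $G^*$. Lemma 6 and (7) with $\Lambda'=\Lambda$ give the same bound. ∎

### A.5 Proof of Theorem 2

We first show that, with probability tending to one,
$$|\mathbf f|^2\ge(1-\xi/8)\,n\|f\|^2 \tag{8}$$
for every linear combination $f$ of at most $d+1$ node variables. There are at most $p^{d+1}$ supports of size $d+1$. Put $t=(d+1)\log p+\xi\sqrt n$, so that $t=o(n\xi^2)$ and $p^{d+1}e^{-t}\to0$. It suffices to prove (8) on each support with probability at least $1-2e^{-t}$.

*Case (a).* Independence of the errors gives $Ef^4\le H^2\|f\|^4$ for a constant $H$. Under this condition, Oliveira (2016, Theorem 3.1) shows that, with probability at least $1-2e^{-t}$,
$$|\mathbf f|^2\ge\big\{1-CH\sqrt{(m+t)/n}\big\}\,n\|f\|^2$$
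for all $f$ in a given $m$-dimensional space, where $C$ is universal. This proves (8).

*Case (b).* We use a truncation argument in the style of Koltchinskii and Mendelson (2015). By uniform integrability, each $z_j$ is the sum of two centered functions of $z_j$, one uniformly bounded and the other of variance at most $\xi/64$. Every $f$ of unit norm therefore splits as $f'+f''$, with $Ef'^4$ bounded by a constant and $Ef''^2\le\xi/64$. Since
$$E(f^2-M)_+\le2Ef''^2+Ef'^4/M,$$
there is a constant $M$ such that $E\min(f^2,M)\ge1-\xi/16$ for all such $f$.

Now $\min(f^2,M)=\int_0^M\mathbb 1\{f^2>s\}\,ds$, and $\{f^2>s\}$ is a disjoint union of two half-spaces. Half-spaces in $\mathbb R^{d+1}$ have Vapnik–Chervonenkis dimension $d+2$. With probability at least $1-e^{-t}$, their empirical and true probabilities differ uniformly by at most $C\sqrt{(d+t)/n}$ (Vershynin, 2018, Theorem 8.3.23, together with the bounded differences inequality). Integrating over $s$ proves (8).

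In both cases, $\max_jE\big|n^{-1}|\mathbf z_j|^2-1\big|=o(\xi)$. This follows from the variance bound in case (a) and from truncation in case (b). By Markov's inequality, with probability tending to one,
$$R(G^*)\le\sum_j\omega_j|\mathbf z_j|^2\le(1+\xi/4)\,nT^*.$$

If $S\subseteq P_j^\sigma$ and $|S|\le d$, then (8) gives $\mathrm{RSS}_j(S)\ge(1-\xi/8)\,nv_j(S)\ge(1-\xi/8)\,n\omega_j^\sigma$. This step does not require the regression on $P_j^\sigma$ to be sparse. For every $\sigma\notin[\sigma^*]$ we obtain
$$\frac{R(\hat G_\sigma)}{R(G^*)}\ge\frac{(1-\xi/8)(1+\xi)}{1+\xi/4}\ge1+\frac{2\xi}5\ge e^{\xi/3}.$$
Consequently,
$$\sum_{\sigma\notin[\sigma^*]}e^{\phi(\hat G_\sigma)-\phi(G^*)}\le\exp\{p\log p+\lambda|G^*|-\alpha np\xi/6\}\to0.$$

Under the MAP rule, or on the event in Assumption B, every correct ordering has $\phi(\hat G_\sigma)\ge\phi(G^*)$. Hence $\pi_n([\sigma^*])\to1$. On the event in Assumption B, $\pi_n(G^*)=\pi_n([\sigma^*])$. ∎

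### A.6 Proof of Theorem 3

We use Fano's inequality in the following form. If $m$ distributions have pairwise Kullback–Leibler divergences at most $\beta$, any test based on $n$ observations has maximal error probability at least $1-(n\beta+\log2)/\log m$.

**Part 1.** For independent standard normal variables $\zeta_1,\zeta_2,\zeta_3$, define
$$\mathsf X_1=\sqrt3\,\zeta_1,\qquad \mathsf X_2=-2\mathsf X_1+\zeta_2,$$
$$\mathsf X_3=\sqrt2\Big\{x\zeta_1+\sqrt{1-x^2}\big(y\zeta_2+\sqrt{1-y^2}\,\zeta_3\big)\Big\}.$$
The three orderings in which $1$ precedes $2$ have traces
$$T_{132}=6-2x^2-y^2,\qquad T_{123}=T_{132}-y^2(1-2x^2),\qquad T_{312}=T_{132}-x^2.$$
Take $x=2b$ and $0<\tau\le1/2$. Define a plus block and a minus block by
$$y_\pm=x\sqrt{(1\pm\tau)/(1-2x^2)}.$$
Let the true ordering be $123$ in the plus block and $312$ in the minus block.

*Margin.* Among the three orderings above, each incorrect one has excess trace at least $\tau x^2$. Their residuals, written in the basis $\zeta_1,\zeta_2,\zeta_3$, are smooth functions of $(x,y)$ that coincide at the origin. Hence $D_\sigma\le C_3x^2$ for a universal $C_3$ and small $x$.

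In the other three orderings, the residual variance of $\mathsf X_2$ tends to $13$ as $x\to0$. Thus $T_\sigma\ge12\ge2T^*$, and $D_\sigma\le2(T_\sigma+T^*)\le6(T_\sigma-T^*)$. With $\tau=C_3\mu$ and $c$ small, both blocks have margin $\mu$.

*Edge weights.* In the plus block,
$$B_{12}=-2,\qquad B_{23}=y_+\sqrt{2(1-x^2)},\qquad B_{13}=x\sqrt{2/3}+2B_{23}.$$
In the minus block,
$$B_{31}=x\sqrt{3/2},\qquad B_{32}=y_-/\sqrt{2(1-x^2)},\qquad B_{12}=-2-x\sqrt{2/3}\,B_{32}.$$
All have modulus at least $x/2=b$.

*Divergence.* At $x=0$ the covariance matrix has eigenvalues $2$ and $8\pm\sqrt{61}$, so its spectrum lies in $[1/6,16]$ for small $x$. The two covariance matrices differ only in $\mathrm{Cov}(\mathsf X_2,\mathsf X_3)$, by $O(\tau x)$. Their divergence in either direction is therefore $O(\mu^2b^2)$.

Take $m=\lfloor p/3\rfloor$ independent blocks, and make any remaining nodes isolated with unit variance. In model $l$, block $l$ is a minus block and all others are plus blocks. By Proposition 1, each model has margin $\mu$. The sets $[\sigma^*]$ are disjoint and the pairwise divergences are $O(\mu^2b^2)$. Fano's inequality proves part 1.

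**A construction for parts 2 and 3.** Let $y_i$ be centered normal variables with variances in $[1,2]$, and let $\zeta_i$ be standard normal, all independent. For small $\varepsilon>0$, put
$$Y_i=s_iy_i\quad(0<s_i\le\varepsilon^{-1}),\qquad U_i=\varepsilon^{-3}y_i+\varepsilon y_{i+1}+\varepsilon^3\zeta_i.$$
Call the sequence $Y_0,U_0,Y_1,U_1,\dots$ the path. The initial segment ending at $U_{l-1}$ carries information on $y_l$ only through $y_l+\varepsilon^2\zeta_{l-1}$. It leaves $y_l$ a residual variance asymptotic to $\varepsilon^4$. This gives two properties as $\varepsilon\to0$.

- **(P1)** In the path order, $U_i$ has parent $Y_i$, and $Y_{i+1}$ has parents $Y_i,U_i$. Both have residual variance $O(\varepsilon^2)$.
- **(P2)** Suppose a node is placed out of turn after an initial segment of the path. If it is $Y_l$, it is independent of the segment. If it equals $\varepsilon^{-3}y_l$ plus a variable of bounded variance, and $Y_l$ is not in the segment, its residual variance tends to infinity.

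**Part 2.** Let $m=\lfloor p/2\rfloor$, take indices modulo $m$, and set $s_i=1$. If $p$ is odd, add an isolated node of variance $\varepsilon$. In model $l$, let $y_l$ have variance $1$ and all other $y_i$ have variance $1+2\xi$.

The true ordering is the path starting at $Y_l$. Its last node $U_{l-1}$ has parents $Y_{l-1},Y_l$ and residual variance $\varepsilon^6$. By (P1), $T^*\to1$. By (P2), every incorrect ordering has trace at least $1+2\xi$ for small $\varepsilon$. Each model therefore has gap $\xi$ when $\varepsilon$ is small.

The conditional law of the $U_i$ given the $Y_i$ is the same in all models. The pairwise divergences are thus $2\xi^2/(1+2\xi)\le2\xi^2$. The sets $[\sigma^*]$ are disjoint, and Fano's inequality proves part 2.

**Part 3.** Write $p=3m+3$ and $k=d-1$. Let $y_0,\dots,y_{m+1}$ be standard normal. Use the path $Y_0,U_0,\dots,U_m,Y_{m+1}$ with $s_0=1$, $s_i=\varepsilon^{-1}$ for $1\le i\le m$, and $s_{m+1}=\sqrt a$, where $a$ is chosen below. Append the nodes
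$$Z_i=\varepsilon^{-3}y_{m+1}+\frac{f_i}{2\sqrt k}+\varepsilon\zeta_i',\qquad f_i=y_i+\frac{y_0}{\sqrt k},\qquad 1\le i\le m,$$
with new independent standard normal variables $\zeta_i'$. The correct orderings are those that begin with the whole path. The in-degree is at most $3$, and $T^*\to1$ as $\varepsilon\to0$.

Define
$$F(l)=\frac1{4k}\sum_{r=0}^{l-1}\Big(1+\frac1{k+r}\Big)+\frac{k}{k+l}.$$
This is the trace obtained by ordering $l$ of the variables $f_i/(2\sqrt k)$ and then $y_0$. The difference $F(l+1)-F(l)$ has the sign of $(k+l+1)^2-4k^2$, so $F$ is minimized at $l=k$. Set $a=1+2\xi-F(k)$. Since $F(k)\le F(0)=1$, we have $a\ge2\xi$.

*The gap.* Consider an incorrect ordering whose trace does not tend to infinity as $\varepsilon\to0$. It must begin with $Y_0$ or $Y_{m+1}$.

If it begins with $Y_0$, then by (P2) its first node out of turn is $Y_{m+1}$. Its trace is at least $1+a\ge1+2\xi$.

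If it begins with $Y_{m+1}$, it continues with some number $l\ge0$ of the nodes $Z_i$ and then a path node. None of $y_0,\dots,y_m$ lies in the span of $f_1,\dots,f_m$. Every remaining path node except $Y_0$ would therefore have diverging residual variance. Hence the next node is $Y_0$, and the lower limit of the trace is at least $a+F(l)\ge1+2\xi$.

It follows that the model has gap $\xi$ for all sufficiently small $\varepsilon$.

*An incorrect graph with a better score.* The variables $g_i=\mathbf y_0^{\mathsf T}\mathbf y_i/|\mathbf y_0|$, $1\le i\le m$, are independent standard normal. Let $S$ index the $k$ largest, and put $\bar g=k^{-1/2}\sum_{i\in S}g_i$. We have $P(g_i>\sqrt{\log m})=m^{-1/2-o(1)}$ and $k\le p^{1/5}$. So, with probability tending to one,
$$\sqrt{k\log m}\le\bar g\le2\sqrt{k\log m}.$$

Let $G$ be complete on the ordered list $Y_{m+1},(Z_i)_{i\in S},Y_0$, and give all other nodes their true parents. Then $G\in\mathcal G(d)$ and $|G|\le4p$. Choose $\varepsilon$ sufficiently small for each $n$. Up to an $o_P(1)$ term, $R(G)$ is then at most the sum of the squared sample norms of
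$$\sqrt a\,y_{m+1},\qquad \frac1{2\sqrt k}\Big(f_{i_{r+1}}-\frac{f_{i_1}+\dots+f_{i_r}}{k+r}\Big)\ \ (0\le r<k),\qquad \frac12\Big(y_0-\frac1{\sqrt k}\sum_{i\in S}y_i\Big),$$
where $S=\{i_1,\dots,i_k\}$. For a nonrandom $S$, the variances of these variables sum to $a+F(k)=1+2\xi$.

The first term contributes a deviation of $O_P(\sqrt n)$. Each middle term is a combination of the $y_i$ whose coefficients have $\ell_1$ norm at most $3/(2\sqrt k)$. All inner products $\mathbf y_i^{\mathsf T}\mathbf y_l$ are simultaneously within $O_P(\sqrt{n\log m})$ of their means. The middle terms therefore contribute a total deviation of $O_P(\sqrt{n\log m})$, uniformly in $S$.

Given $\mathbf y_0$, the components of the $\mathbf y_i$ orthogonal to $\mathbf y_0$ are independent of $S$. The last term thus has squared sample norm
$$\tfrac14\big\{(|\mathbf y_0|-\bar g)^2+\chi^2_{n-1}\big\}=\frac n2-\Big(\frac12+o_P(1)\Big)\sqrt n\,\bar g.$$

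Put $s=(d\log p/n)^{1/2}=8\xi$. Since $k\to\infty$ and $k\log m\sim d\log p$, we conclude that $R(G)\le n\{1-s/4+o_P(s)\}$. Every correct ordering begins with $Y_0$, so it has $R(\hat G_\sigma)\ge|\mathbf y_0|^2=n\{1-o_P(s)\}$.

An ordering consistent with $G$ has MAP score at least $\phi(G)$. With probability tending to one, therefore,
$$\pi_n([\sigma^*])\le p!\,\exp(4\lambda p-Ns/5)\to0,$$
because $\lambda+\log p=o(ns)$. The bound does not depend on the graphs selected under correct orderings. It also holds if those graphs are set equal to $G^*$, so that Assumption B is satisfied. ∎

### A.7 Proof of Proposition 3

Every row and column of $B^*$ has absolute sum at most $1/2$. Hence $\|B^*\|_{\mathrm{op}}\le1/2$, and the spectrum of $\Sigma^*$ lies in $[4/9,8]$. Part 1 of Proposition 2 applies with $\delta=2^{1/h}-1$ and gives a margin of order $1/\log p$. Theorem 1 with $\lambda$ of order $\log^2p$ proves the first claim.

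For the second claim, let $H=G^*\setminus\{u\to v\}$. An ordering of $G^*$ must place the whole first tree before the second, whereas an ordering of $H$ may interleave them freely. Thus
$$\frac{|\mathcal L(H)|}{|\mathcal L(G^*)|}=\binom p{p/2}\ge\frac{2^p}{p+1}.$$

The true residual sums of squares satisfy $\mathrm{RSS}_j/\omega_j\sim\chi^2_{n-|\mathrm{Pa}_j(G^*)|}$. Markov's inequality, applied to the sum of their absolute deviations, gives $R(G^*)\ge np/2$ with probability tending to one. Also $|X_v|^2\le16n$ with probability tending to one. On these events,
$$\phi(G^*)-\phi(H)\le N\,\frac{R(H)-R(G^*)}{R(G^*)}\le\frac{np\,|X_v|^2}{R(G^*)}\le32n.$$

Every ordering of $H$ has MAP score at least $\phi(H)$. Therefore
$$\pi_n(G^*)\le\frac{|\mathcal L(G^*)|\,e^{\phi(G^*)}}{|\mathcal L(H)|\,e^{\phi(H)}}\le(p+1)\,2^{-p}e^{32n},$$
which tends to zero when $n\le p/50$. ∎
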